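# Towards the Speed Limit of Spectral Bias: Optimal Rates for Learning High Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

Wide two-layer ReLU networks trained on the sphere $\mathbb S^d$ learn low frequencies first. Cao, Fang, Wu, Zhou and Gu proved that gradient descent with a constant step size removes the first $k$ frequencies from the training residual in about $k^{d+1}$ steps. We determine how far step sizes and momentum can improve this count, in fixed dimension and in the neural tangent kernel regime. If these coefficients are chosen before the $n$ training inputs are drawn, then for every $n$ above a fixed power of $k$ the optimal number of steps is of order
$$\Big(\frac{k}{\log n}\Big)^{(d+1)/2}+k^{(d+1)/(d+3)}.$$
Plain gradient descent attains it at a width polynomial in $n$. Thus the classical square-root acceleration can be beaten, but only by a power of the logarithm of the sample size. If the coefficients may depend on the data, as in the conjugate gradient method, the optimal count is the smaller of this quantity and $k^{d(d+1)/(3d+1)}$. Both lower bounds hold with high probability for one explicit random target function.

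## 1 Introduction

Neural networks tend to fit the low frequencies of a target before the high ones (Rahaman et al., 2019). Cao et al. (2019) gave a quantitative account of this spectral bias. For arbitrary labels, their Theorem 4.2 bounds the projection of the training residual onto the top $k$ eigenspaces of the neural tangent kernel (NTK). For uniform inputs on $\mathbb S^d$ and $k\gg d$, they obtain the contraction factor $(1-\Omega(k^{-d-1}))^T$ after $T$ steps.

It is natural to ask how much of this slowness is due to the constant step size. Chebyshev steps or momentum reduce $k^{d+1}$ to its square root, which is optimal for a worst-case spectrum. The NTK spectrum is far from the worst case, however. Its top $k$ eigenspaces have total dimension about $k^d$ but only $k$ distinct eigenvalues, all known in advance. On the population loss, $k$ well-chosen steps would remove all of them.

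On a finite sample, each multiple eigenvalue splits into a narrow random cluster. We show that this splitting determines the answer. Our contributions are the following.

1. We construct step sizes, depending only on $d,k,n,T$, with which gradient descent on a network of polynomial width achieves the contraction factor
$$\exp\Big(-c\,T\,\big(\min\{T,\log n\}/k\big)^{(d+1)/2}\Big).$$
2. We prove that this is optimal, up to the constant in the exponent, among all step size and momentum schedules that are independent of the inputs. We also find the optimal factor when the coefficients may depend on the data in any way.
3. We show that the leading eigenvalues of the NTK Gram matrix are polynomially separated from each other and, with at most one exception per cluster, from any short list of numbers fixed in advance.

The table lists the number of steps needed to reach a fixed relative accuracy.

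| Coefficients | Sample size | Steps | For $d=2$ |
|---|---|---|---|
| Constant step (Cao et al.) | $\mathrm{poly}(k)$ | $O(k^{d+1})$ | $k^3$ |
| Chebyshev steps (classical) | $\mathrm{poly}(k)$ | $O(k^{(d+1)/2})$ | $k^{3/2}$ |
| Best fixed in advance | $\mathrm{poly}(k)$ | $\Theta((k/\log k)^{(d+1)/2})$ | $(k/\log k)^{3/2}$ |
| Best data-dependent | $\mathrm{poly}(k)$ | $\Theta(k^{d(d+1)/(3d+1)})$ | $k^{6/7}$ |
| Best of either kind | $\log n\ge k^{(d+1)/(d+3)}$ | $\Theta(k^{(d+1)/(d+3)})$ | $k^{3/5}$ |

## 2 Related Work

The NTK was introduced by Jacot et al. (2018). Its eigenvalues on the sphere were studied by Bietti and Mairal (2019) and Basri et al. (2019), and the underlying ReLU coefficients were computed by Bach (2017). Bowman and Montúfar (2022a,b) proved analogues of the theorem of Cao et al. for the test residual under gradient flow. Spectral bias can also be altered by preconditioning or projection (Geifman et al., 2024; Yang and Li, 2026). Those methods multiply the residual by a matrix and lie outside the class studied here.

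Square-root acceleration by step sizes goes back to Young (1953). Wang et al. (2021) proved square-root acceleration by momentum for wide ReLU networks. The closest work to ours is Velikanov and Yarotsky (2024), on quadratic problems whose eigenvalues decay like $i^{-p}$. Their bounds say that $T$ predefined steps reach eigenvalues of size $T^{-2}$, while conjugate gradients reach $T^{-2-p}$.

The values $p=(d+1)/d$ and $p=d+1$ give the last two exponents in our table, so we do not claim these two exponents as new upper bounds. The lower bounds of Velikanov and Yarotsky, however, use operators constructed for the purpose. Ours hold for the actual random Gram matrix, whose clustered spectrum makes the worst-case bounds beatable. To our knowledge, these lower bounds and both sides of the dependence on $\log n$ are new.

Several of our tools are borrowed.

- Placing polynomial roots at outlying eigenvalues is classical (Axelsson and Lindskog, 1986). Greenbaum (1989) showed that rounding errors in conjugate gradients act like replacing eigenvalues by tiny clusters.
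- Alternating long and short steps on a clustered spectrum appears in Goujaud et al. (2022) and Kelner et al. (2022). The step count of the latter is exponential in the number of clusters, whereas our schedule handles order $\log n$ clusters with constant overhead.
- The stable ordering of Chebyshev steps is due to Lebedev and Finogenov (1971); see also Agarwal et al. (2021).
- Logarithmic potentials are a standard tool for matrix iterations (Driscoll et al., 1998).
- Our eigenvalue estimates are analogues of those of Wegner (1981) and Minami (1996) for random Schrödinger operators. We adapt the proof of the latter by Combes et al. (2009).

## 3 Preliminaries

### 3.1 Notation

The dimension $d\ge1$ is fixed, and $\alpha=d+1$. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $d$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean and operator norms. Throughout,
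$$k\ge k_0,\qquad n\ge k^{A},\qquad 1\le T\le k^{\alpha},$$
where $k_0$ and $A$ are large constants depending only on $d$. In particular, every factor $k^C$ in the proofs is at most $n^{1/100}$. None of these exponents $C$ depends on $A$.

### 3.2 Problem Setup

We use the model of Cao et al. (2019). The inputs $\mathbf x_1,\dots,\mathbf x_n$ are independent and uniform on $\mathbb S^d\subset\mathbb R^{d+1}$, and the label vector is $\mathbf y\in[-1,1]^n$. The network and the loss are
$$f_{\mathbf W}(\mathbf x)=\sqrt m\,\mathbf W_2\,\sigma(\mathbf W_1\mathbf x),\qquad L_S(\mathbf W)=\frac1n\sum_{i=1}^n\big(y_i-\theta f_{\mathbf W}(\mathbf x_i)\big)^2 .$$
Here $m$ is the width, $0<\theta\le1$, and $\sigma$ is the ReLU, with $\sigma'(0)=0$. The entries of $\mathbf W_1^{(0)}$ and $\mathbf W_2^{(0)}$ are independent with laws $N(0,2/m)$ and $N(0,1/m)$.

A *gradient method* is an iteration
$$\mathbf W^{(t+1)}=\mathbf W^{(t)}-\frac1{2m\theta^2}\sum_{s=0}^{t}\gamma_{t,s}\nabla L_S(\mathbf W^{(s)}),\qquad \gamma_{t,s}\in\mathbb R. \tag{1}$$
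This form covers arbitrary step sizes, momentum, line search and conjugate gradients. Gradient descent is the case in which only $\gamma_t:=\gamma_{t,t}$ is nonzero, and Cao et al. take $\gamma_t$ constant.

We call a method *prescribed* if its coefficients are independent of the inputs. We call it *adaptive* if they may depend on everything.

The residual vector is $\mathbf r^{(t)}=\mathbf y-\hat{\mathbf y}^{(t)}$, where $\hat y_i^{(t)}=\theta f_{\mathbf W^{(t)}}(\mathbf x_i)$. Since $\mathbb E\|\hat{\mathbf y}^{(0)}\|^2=\theta^2n$, with probability at least $1-1/k$ we have
$$\|\hat{\mathbf y}^{(0)}\|\le\theta\sqrt{nk},\qquad\text{and hence}\qquad\|\mathbf r^{(0)}\|\le2\sqrt{nk}. \tag{2}$$

### 3.3 Neural Tangent Kernel and Integral Operator

With $t=\langle\mathbf x,\mathbf x'\rangle$ and $\mathbf w\sim N(0,\mathbf I)$, the NTK is
$$\kappa(\mathbf x,\mathbf x')=\mathbb E\big[t\,\sigma'(\mathbf w^\top\mathbf x)\sigma'(\mathbf w^\top\mathbf x')+2\sigma(\mathbf w^\top\mathbf x)\sigma(\mathbf w^\top\mathbf x')\big]=\frac{3t}4+\frac{3t\arcsin t+2\sqrt{1-t^2}}{2\pi}. \tag{3}$$
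Let $\nu_1>\nu_2>\cdots$ be the distinct positive eigenvalues of its integral operator, and let $N_1,N_2,\dots$ be their multiplicities. We call the index $j$ a *level*.

**Lemma 3.1.** The eigenspaces of levels $1,2,3,4,5,\dots$ consist of the spherical harmonics of degrees $0,1,2,4,6,\dots$ respectively. Moreover,
$$\nu_j\asymp j^{-\alpha},\qquad \nu_j-\nu_{j+1}\asymp j^{-\alpha-1},\qquad N_j\asymp j^{d-1}.$$

Let $\mathbf z_j(\mathbf x)\in\mathbb R^{N_j}$ list an orthonormal basis of level $j$. The addition formula gives $\|\mathbf z_j(\mathbf x)\|^2=N_j$.

Put $r_j=N_1+\dots+N_j$. Let $\mathbf V\in\mathbb R^{n\times r_k}$ have rows $n^{-1/2}(\mathbf z_1(\mathbf x_i),\dots,\mathbf z_k(\mathbf x_i))$. This is the matrix $\mathbf V_{r_k}$ in Theorem 4.2 of Cao et al., and $\|\mathbf V^\top\mathbf r^{(T)}\|$ is the quantity they bound. Odd degrees above one have eigenvalue zero and are not included.

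Let $\mathbf K=(\kappa(\mathbf x_i,\mathbf x_{i'})/n)_{i,i'}$, so that $\|\mathbf K\|\le3/2$. Sort its eigenvalues in decreasing order, and assign those in positions $r_{j-1}+1,\dots,r_j$ to level $j$. Let $\hat{\mathbf V}$ contain its top $r_k$ orthonormal eigenvectors.

## 4 Main Results

The optimal rates are governed by the quantities
$$H_{\rm pre}=\min\{T,\log n\},\qquad H_{\rm ad}=\max\{H_{\rm pre},T^{1/d}\}.$$
Up to constants, each is the number of top levels that a method can keep suppressed while it takes long steps.

### 4.1 Convergence of Gradient Descent with Varying Step Sizes

**Theorem 4.1.** Let $H=H_{\rm pre}\le k$ and $m\ge(n/\theta)^{80}$. There are step sizes $\gamma_0,\dots,\gamma_{T-1}\ge0$, depending only on $d,k,n,T$, with the following property. With probability at least $1-C/k$, gradient descent satisfies, for all labels,
$$\|\mathbf V^\top\mathbf r^{(T)}\|\le2\exp\big(-cT(H/k)^{\alpha/2}\big)\|\mathbf V^\top\mathbf r^{(0)}\|+n^{1/4},\qquad\|\mathbf r^{(T)}\|\le\|\mathbf r^{(0)}\|+1 .$$
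The same holds for $H=H_{\rm ad}\le k$, with step sizes that depend on the inputs, if $m\ge(n^T/\theta)^{80}$.

Cao et al. divide these norms by $\sqrt n$. In their normalization, the additive error is $n^{-1/4}$.

The logarithm has a simple source. A step of size $1/\nu_j$ shrinks level $j$ by a power of $n$, so it compensates for about $\log n$ amplifications by a constant. About $\log n$ levels can therefore be kept small with a constant fraction of the steps. The remaining levels have condition number of order $(k/\log n)^{d+1}$, and Chebyshev steps take its square root.

### 4.2 Matching Lower Bounds

Let $\boldsymbol\xi_j\sim N(0,\mathbf I_{N_j})$ be independent of each other, the inputs and the initialization. Define the random polynomial
$$f^*(\mathbf x)=\frac1{2\sqrt{\log n}}\sum_{j=1}^k\sqrt{\frac{e_j}{N_j}}\,\langle\boldsymbol\xi_j,\mathbf z_j(\mathbf x)\rangle,\qquad e_j=\frac{j^{\alpha/2-1}}{\sum_{i\le k}i^{\alpha/2-1}}. \tag{4}$$
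The prefactor serves only to keep the labels in $[-1,1]$.

**Theorem 4.2.** Let $y_i=f^*(\mathbf x_i)$. Fix any $M\ge1$, and consider methods with $\sum_s|\gamma_{t,s}|\le M$ for all $t$. For all sufficiently large $m$, with probability at least $1-C/k$, we have $\mathbf y\in[-1,1]^n$, $\|\mathbf V^\top\mathbf y\|\asymp\sqrt{n/\log n}$, and
$$\|\mathbf V^\top\mathbf r^{(T)}\|\ge c\exp\big(-CT(H/k)^{\alpha/2}\big)\|\mathbf V^\top\mathbf y\|-n^{-1/3}\|\mathbf r^{(T)}\| \tag{5}$$
in each of the following settings:

1. $H=H_{\rm pre}\le ck$, for any given prescribed method;
2. $H=H_{\rm ad}\le ck$, for all choices of coefficients simultaneously.

The constants do not depend on $M$, and the prescribed method may know $f^*$. When the training loss is bounded, the last term in (5) is smaller than the additive error in Theorem 4.1.

Theorem 4.2 concerns the kernel regime, because the width is taken large after $M$ is fixed. It rules out any faster guarantee that holds, like that of Cao et al., for all sufficiently wide networks. It does not cover coefficients $\gamma_{t,s}$ that grow with the width.

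### 4.3 Spectral Analysis of the Gram Matrix

Both theorems rest on the following description of $\mathbf K$. Parts (a) and (b) are routine perturbation bounds. Parts (c) and (d) drive the lower bounds.

**Theorem 4.3.** Let $\mathcal G\subset\mathbb R$ be a fixed set of at most $k^\alpha$ points. With probability at least $1-1/k$, the following hold.

- **(a)** For $j\le k$, the eigenvalues of level $j$ are within $n^{-2/5}$ of $\nu_j$. All remaining eigenvalues are at most $\nu_{k+1}+n^{-2/5}$.
- **(b)** We have $\|\hat{\mathbf V}-\mathbf V\mathbf O\|\le n^{-1/3}$ for an orthogonal matrix $\mathbf O$ that depends only on the inputs and is block diagonal with one block per level.
- **(c)** The reciprocals of the top $r_k$ eigenvalues are pairwise more than $2/n$ apart.
- **(d)** In each level $j\le k$, at most one eigenvalue has its reciprocal within $1/n$ of $\mathcal G$.

### 4.4 The Optimal Number of Steps

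Fix a sufficiently small constant $\epsilon=\epsilon(d)>0$, and let $\theta=1/n$. Say that *$T$ steps suffice* if there is an $M$ such that, for all large $m$, some method with $\sum_s|\gamma_{t,s}|\le M$ satisfies
$$\|\mathbf V^\top\mathbf r^{(T)}\|\le\epsilon\|\mathbf V^\top\mathbf y\|+2n^{1/4}\quad\text{and}\quad\|\mathbf r^{(T)}\|\le2\sqrt n\qquad\text{for all labels}$$
with probability at least $1/2$. Let $T_{\rm pre}$ and $T_{\rm ad}$ be the least such $T$ for prescribed and for adaptive methods.

**Corollary 4.4.** For all $n\ge k^A$,
$$T_{\rm pre}\asymp\Big(\frac k{\log n}\Big)^{\frac{d+1}2}+k^{\frac{d+1}{d+3}},\qquad T_{\rm ad}\asymp\min\Big\{T_{\rm pre},\,k^{\frac{d(d+1)}{3d+1}}\Big\}.$$
Both are attained by gradient descent without momentum.

**Remark 4.5.** With enough data, $k$ frequencies can be learned in $o(k)$ steps. A prescribed method reaches the limiting count $k^{(d+1)/(d+3)}$ only when $\log n$ is at least of that order. At polynomial sample sizes, adaptivity saves a power of $k$, while momentum saves at most a constant factor over step sizes alone.

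## 5 Conclusion

We have found the optimal rate at which gradient methods learn the first $k$ frequencies in fixed dimension, up to constants in the exponent. The rate depends on the logarithm of the sample size, so it cannot be read off the population spectrum.

Our exponent $A$ is not optimized and is larger than the one in the sample size condition of Cao et al. Extending the lower bounds down to $n\approx k^d$ remains open. So does the corresponding question outside the kernel regime.

## Appendix A: Eigenvalues on Spherical Harmonics

*Proof of Lemma 3.1.* Let $Y$ be a spherical harmonic of degree $\ell$ and unit norm, and let $\mu_\ell$ be its eigenvalue. By the Funk–Hecke formula,
$$F(\mathbf w):=\mathbb E_{\mathbf x}[\sigma(\mathbf w^\top\mathbf x)Y(\mathbf x)]=\beta_\ell\|\mathbf w\|\,Y(\mathbf w/\|\mathbf w\|).$$
Rodrigues' formula and two integrations by parts give $\beta_\ell=0$ for odd $\ell\ge3$, and
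$$|\beta_\ell|=c_d\,\frac{\Gamma(\ell-1)}{2^\ell\,\Gamma(\ell/2)\,\Gamma((\ell+d+2)/2)}$$
for even $\ell\ge2$, where $c_d>0$ (Bach, 2017, Appendix D).

The spherical gradient of $Y$ has squared $L^2$ norm $\ell(\ell+d-1)$. Hence (3) gives
$$\mu_\ell=\mathbb E\big[\|\nabla F(\mathbf w)\|^2+2F(\mathbf w)^2\big]=\beta_\ell^2\big(\ell(\ell+d-1)+2d+3\big).$$
For even $\ell\ge2$, it follows that
$$\frac{\mu_{\ell+2}}{\mu_\ell}=\Big(\frac{\ell-1}{\ell+d+2}\Big)^2\,\frac{(\ell+2)(\ell+d+1)+2d+3}{\ell(\ell+d-1)+2d+3}=1-\frac{2\alpha}\ell+O(\ell^{-2}).$$
Deleting both terms $2d+3$ increases this ratio and leaves it below one. Thus $\mu_2>\mu_4>\cdots$, with $\mu_\ell\asymp\ell^{-\alpha}$ and $\mu_\ell-\mu_{\ell+2}\asymp\ell^{-\alpha-1}$.

The odd part of (3) gives $\mu_1=3/(4\alpha)$. The even part is at least $(2+t^2)/(2\pi)$, so $\mu_0\ge(2d+3)/(2\pi\alpha)>\mu_1$. The even part has trace $3/4$, and degree two has multiplicity at least $\alpha$, so $\mu_2<\mu_1$. Finally, the multiplicity of degree $\ell\ge1$ is of order $\ell^{d-1}$. ∎

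## Appendix B: Proof of Main Theorems

We use three lemmas, proved in Appendix C. The first is a standard linearization, stated for general coefficients.

**Lemma B.1.** Let $Q\ge\max\{n,1/\theta\}$ and $m\ge Q^{40}$. With probability at least $1-C/n$, the following holds for all labels and all coefficients with $\max_t\sum_s|\gamma_{t,s}|\le Q$. If $t<Q$ and $\|\mathbf r^{(s)}\|\le Q$ for all $s\le t$, then
$$\Big\|\mathbf r^{(t+1)}-\mathbf r^{(t)}+\sum_{s\le t}\gamma_{t,s}\mathbf K\mathbf r^{(s)}\Big\|\le m^{-1/5}.$$

A *window* of a sequence of step sizes is a product $\prod_{t=t_1}^{t_2}(1-\gamma_t\lambda)$ over consecutive steps.

**Lemma B.2.** Let $0<\underline\lambda<\bar\lambda$, and let $T_0$ be a power of two. There is a sequence of $T_0$ step sizes $\gamma_t\in[1/\bar\lambda,1/\underline\lambda]$ with the following properties.

- The polynomial $p(\lambda)=\prod_t(1-\gamma_t\lambda)$ satisfies $|p|\le1$ on $[0,\bar\lambda]$ and $|p|\le2\exp(-2T_0(\underline\lambda/\bar\lambda)^{1/2})$ on $[\underline\lambda,\bar\lambda]$.
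- We have $\prod_t(\gamma_t\bar\lambda)\le4^{T_0}$.
- Every window is at most $T_0^6$ in absolute value on $[0,\bar\lambda]$.

The third lemma limits the progress that any single step can make.

**Lemma B.3.** Let $L\ge2$. Let $J_1,\dots,J_L$ be consecutive intervals, starting at $0$, with lengths $|J_b|\asymp b^{\alpha-1}|J_1|$. There are weights $p_2,\dots,p_L\ge0$ with
$$\sum_bp_b=1,\qquad p_b\le Cb^{\alpha/2-1}L^{-\alpha/2},$$
that have the following property. Suppose that $\gamma\in\mathbb R$ and nonempty finite sets $U_b\subset J_b$ satisfy
$$\frac1{|U_b|}\sum_{u\in U_b}\log\Big(1+\frac{|J_b|}{|u-\gamma|}\Big)\le C_0\qquad(2\le b\le L), \tag{6}$$
where $C_0$ depends only on $d$. Then
$$\sum_{b=2}^L\frac{p_b}{|U_b|}\sum_{u\in U_b}\log|1-\gamma/u|\ge-CL^{-\alpha/2}.$$

### B.1 Proof of Theorem 4.3

**Step 1: parts (a) and (b).** Let $\phi(\mathbf x)=(\sqrt{\nu_j}\,\mathbf z_j(\mathbf x))_{j\ge1}\in\ell^2$, so that $\|\phi(\mathbf x)\|^2=3/2$. Let $\Phi:\ell^2\to\mathbb R^n$ have rows $n^{-1/2}\phi(\mathbf x_i)$. Then $\mathbf K=\Phi\Phi^\top$ has the same nonzero eigenvalues as $\hat\Sigma=\Phi^\top\Phi$.

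The mean of $\hat\Sigma$ is $\Sigma=\bigoplus_j\nu_j\mathbf I_{N_j}$. The difference $\Delta=\hat\Sigma-\Sigma$ satisfies $\mathbb E\|\Delta\|_{\rm HS}^2\le9/(4n)$. So $\|\Delta\|\le\delta:=n^{-2/5}$ with probability at least $1-3n^{-1/5}$. We work on this event, where Weyl's inequality gives (a).

Fix $j\le k$, and let $E_j:\mathbb R^{N_j}\to\ell^2$ be the inclusion of the level-$j$ coordinates. Let $\Psi_j$ contain the orthonormal eigenvectors of $\hat\Sigma$ of level $j$, and let $\hat{\mathbf D}_j$ be the diagonal matrix of their eigenvalues.

Each such eigenvector satisfies $(\Sigma-\hat\lambda)\psi=-\Delta\psi$. The gaps around $\nu_j$ are at least $ck^{-\alpha-1}$, so
$$\|(I-E_jE_j^\top)\Psi_j\|\le k^C\delta. \tag{7}$$
The orthogonal polar factor $\mathbf O_j$ of $E_j^\top\Psi_j$ therefore satisfies $\|\Psi_j-E_j\mathbf O_j\|\le k^C\delta$. The level-$j$ blocks of $\hat{\mathbf V}$ and $\mathbf V$ are $\Phi\Psi_j\hat{\mathbf D}_j^{-1/2}$ and $\nu_j^{-1/2}\Phi E_j$. Since $\|\Phi\|^2\le3/2$, part (b) follows.

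By (a), part (c) holds for eigenvalues of different levels. Level one has a single eigenvalue. It remains to prove (c) and (d) within a fixed level $2\le j\le k$. Write $N=N_j$ and $\mathbf z=\mathbf z_j$.

**Step 2: reduction to one block.** Put
$$\mathbf S=n^{-1/2}\sum_{i=1}^n\big(\mathbf z(\mathbf x_i)\mathbf z(\mathbf x_i)^\top-\mathbf I\big),$$
so that $E_j^\top\Delta E_j=\nu_j\mathbf S/\sqrt n$. Take a unit vector $\psi$ in the range of $\Psi_j$, and let $\mathbf v=E_j^\top\psi$. By (7),
$$\langle\psi,(\hat\Sigma-\nu_j)\psi\rangle=\frac{\nu_j}{\sqrt n}\,\frac{\mathbf v^\top\mathbf S\mathbf v}{\|\mathbf v\|^2}+O(k^C\delta^2).$$
The map $\psi\mapsto\mathbf v$ is a linear bijection from the range of $\Psi_j$ onto $\mathbb R^N$.

Let $\hat\lambda_a$ be the ordered eigenvalues of level $j$, and let $s_a$ be those of $\mathbf S$. The min-max principle gives $\hat\lambda_a=\nu_j(1+s_a/\sqrt n)+O(k^C\delta^2)$. Since $|\hat\lambda_a/\nu_j-1|\le k^C\delta$, we obtain
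$$\sqrt n\,(1-\nu_j/\hat\lambda_a)=s_a+O(k^Cn^{-3/10}). \tag{8}$$

**Step 3: a Gaussian model built from rank-one terms.** By Carathéodory's theorem, there is a cubature rule with $P\le k^C$ nodes and positive weights $w_1,\dots,w_P$ that is exact for all polynomials of degree at most $8k$ on the sphere. Let $\mathbf z^{(i)}$ be the value of $\mathbf z$ at node $i$. Then $\sum_iw_i=1$ and $\sum_iw_i\mathbf z^{(i)}\mathbf z^{(i)\top}=\mathbf I$.

For $\boldsymbol\zeta\sim N(0,\mathbf I_P)$, define
$$\mathbf G^+=\sum_{i=1}^P\zeta_i\sqrt{w_i}\,\mathbf z^{(i)}\mathbf z^{(i)\top},\qquad\mathbf G=\mathbf G^+-\Big(\sum_{i=1}^P\zeta_i\sqrt{w_i}\Big)\mathbf I .$$
The entries of $\mathbf z$ have degree at most $2k$. By exactness of the rule, $\mathbf G$ has the same covariance as $\mathbf S$.

We use the theorem of Zhai (2018). It states that for i.i.d. centered vectors in $\mathbb R^D$ of norm at most $\beta$, the normalized sum of $n$ terms is within $5\sqrt D\,\beta(1+\log n)/\sqrt n$, in quadratic Wasserstein distance, of the Gaussian with the same covariance.

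Here $D\le N^2$ and $\beta\le N$. So there is a coupling under which $\|\mathbf S-\mathbf G\|\le n^{-3/10}$, except with probability $n^{-1/4}$. Let $g_a$ be the ordered eigenvalues of $\mathbf G$. By (8), outside the exceptional event,
$$\big|\sqrt n\,(1-\nu_j/\hat\lambda_a)-g_a\big|\le n^{-1/4}\qquad(1\le a\le N). \tag{9}$$
We also discard the event $\|\boldsymbol\zeta\|>n^{1/20}$, which has probability at most $Pn^{-1/10}$.

**Step 4: part (c).** For a symmetric matrix $\mathbf A$, a unit vector $\mathbf e$ and an interval $I$, the spectral averaging formula (Simon and Wolff, 1986) states that
$$\int_{\mathbb R}\mathbf e^\top\mathbb 1_I(\mathbf A+t\mathbf e\mathbf e^\top)\,\mathbf e\,dt=|I| .$$
The number of eigenvalues of $\mathbf G^+$ in $I$ is
$$\mathcal N=\sum_{i=1}^PX_i,\qquad X_i=w_i\,\mathbf z^{(i)\top}\mathbb 1_I(\mathbf G^+)\,\mathbf z^{(i)}\ge0 .$$
Apply the formula with $\mathbf e=\mathbf z^{(i)}/\sqrt N$ and $t=N\sqrt{w_i}\,\zeta_i$. It shows that the expectation of $X_i$ over $\zeta_i$ alone is at most $\sqrt{w_i}\,|I|$. Hence $\mathbb E\mathcal N\le\sqrt P\,|I|$.

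Let $\mathcal N_i$ be the count after $\zeta_i$ is replaced by an independent copy. This is a rank-one change, so interlacing gives $\mathcal N-1\le\mathcal N_i$. Since $\mathcal N_i$ does not depend on $\zeta_i$,
$$\mathbb E[\mathcal N(\mathcal N-1)]\le\sum_i\mathbb E[X_i\mathcal N_i]\le\sum_i\sqrt{w_i}\,|I|\;\mathbb E\mathcal N\le P|I|^2 .$$

Outside the discarded event, $\|\mathbf G^+\|\le N\|\boldsymbol\zeta\|\le Nn^{1/20}$. Cover $[-Nn^{1/20},Nn^{1/20}]$ by $O(Nn^{3/20})$ intervals of length $2n^{-1/10}$, consecutive ones overlapping by half. Except with probability $k^Cn^{-1/20}$, none of them contains two eigenvalues of $\mathbf G^+$.

The matrices $\mathbf G$ and $\mathbf G^+$ have the same eigenvalue spacings. Thus the $g_a$ are pairwise at least $n^{-1/10}$ apart. By (9), the numbers $1/\hat\lambda_a$ are pairwise at least $cn^{-3/5}>2/n$ apart.

**Step 5: part (d).** By Step 4, at most one index $a$ has $|g_a|<n^{-1/10}/2$. Write $g_a=\|\boldsymbol\zeta\|\,g_a'$, where $g'_a$ depends only on the direction of $\boldsymbol\zeta$. Every other index then has $|g_a'|\ge n^{-3/20}/2$.

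If $|1/\hat\lambda_a-\gamma|\le1/n$, then (9) places $g_a$ within $2n^{-1/4}$ of the deterministic number $\sqrt n(1-\nu_j\gamma)$. The variable $\|\boldsymbol\zeta\|$ is independent of the direction, and its density is bounded by an absolute constant. Given a direction with $|g_a'|\ge n^{-3/20}/2$, the probability that $g_a$ is this close is at most $Cn^{-1/4+3/20}=Cn^{-1/10}$.

Now take a union bound over $a$, over $\gamma\in\mathcal G$ and over $j$. All the failure probabilities in the proof sum to at most $k^Cn^{-1/20}\le1/k$. ∎

### B.2 Proof of Theorem 4.1

We work on the events of Theorem 4.3 and (2). If $T<4$, zero step sizes satisfy the claim once $c$ is small.

Otherwise, let $T_0$ be the largest power of two not exceeding $T/4$. For a small constant $c_1$, put
$$h=\lfloor c_1H\rfloor,\qquad\underline\lambda=\nu_k/2,\qquad\bar\lambda=\nu_{h+1}+n^{-2/5}.$$
All eigenvalues outside levels $1,\dots,h$ lie in $[0,\bar\lambda]$. Those of levels $h+1,\dots,k$ lie in $[\underline\lambda,\bar\lambda]$.

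Call the $T_0$ steps of Lemma B.2 *long*. Since $\underline\lambda/\bar\lambda\ge c(H/k)^\alpha$, their polynomial is bounded on $[\underline\lambda,\bar\lambda]$ by
$$\epsilon_0:=\min\big\{1,\,2\exp(-cT(H/k)^{\alpha/2})\big\}.$$

**The prescribed schedule.** Let $\Lambda=\frac13\log n$. For $j\le h$, a *short step of type $j$* has size $1/\nu_j$. A step of size $\gamma$ acts on the spectrum as follows.

- A short step of type $j$ has $|1-\gamma\lambda|\le e^{-\Lambda}$ on level $j$, and $|1-\gamma\lambda|\le1$ on all smaller eigenvalues.
- On a level $i\le h$, a long step or a short step of type $j>i$ has $|1-\gamma\lambda|\le2\gamma\nu_i$. Here $1\le2\gamma\nu_i\le e^\Lambda$.

We order the steps using counters $D_1,\dots,D_h$, all initially equal to $\Lambda$. Repeat the following rule.

- If some counter is positive, let $j$ be the smallest index with $D_j>0$, and take a short step of type $j$. Subtract $\Lambda$ from $D_j$, and add $\log(2\nu_i/\nu_j)$ to $D_i$ for each $i<j$.
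- Otherwise take the next long step $\gamma$, and add $\log(2\gamma\nu_i)$ to every $D_i$. Stop if no long step remains.

A counter increases only when it is nonpositive, and decreases only when it is positive. Each change has size at most $\Lambda$. Hence every counter stays in $[-\Lambda,\Lambda]$.

*Number of steps.* Lemma 3.1 and the inequality $j^j/j!\le e^j$ give $\sum_{i<j}\log(2\nu_i/\nu_j)\le Cj$. Since $h\le c_1\log n$, each short step lowers $\sum_iD_i$ by at least $\Lambda-Ch\ge\Lambda/2$.

By Lemma B.2, the long steps together raise $\sum_iD_i$ by at most
$$T_0\sum_{i\le h}\log(2\nu_i/\bar\lambda)+h\log4^{T_0}\le ChT_0\le T_0\Lambda/2 .$$
The sum starts at $h\Lambda$ and never falls below $-h\Lambda$. So there are at most $4h+T_0$ short steps, and the total number of steps is at most $4h+2T_0\le T$. Pad the schedule with zeros.

*Size of windows.* On a level $i\le h$, a window is bounded by the exponential of the change in $D_i$. It is therefore at most $e^{2\Lambda}\le n$. The full product is at most $e^{-\Lambda}$ there, because $D_i$ starts at $\Lambda$ and ends nonpositive.

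On $[0,\bar\lambda]$, short steps contribute factors in $[0,1]$. Every window there is at most $T_0^6\le n$.

Thus all windows are bounded by $\Omega:=n$ on the spectrum of $\mathbf K$. The full product $q$ satisfies
$$|q|\le1\text{ on the spectrum},\qquad|q|\le\epsilon_0+n^{-1/3}\text{ on levels }1,\dots,k. \tag{10}$$

**The adaptive schedule.** We may assume $H=T^{1/d}$, since otherwise the prescribed schedule applies. Then $r_h\le Ch^d\le T/2$.

Take the long steps, followed by one step $1/\hat\lambda$ for each of the top $r_h$ eigenvalues $\hat\lambda$. The product vanishes at those eigenvalues and is bounded by $|p|$ on $[0,\bar\lambda]$. So (10) holds. Every window is bounded by $\Omega:=n^T$ on the spectrum.

**Passing to the network.** Apply Lemma B.1 with $Q=\Omega^2/\theta$. Each one-step error is propagated by a window. By induction on $t$, we get $\|\mathbf r^{(t)}\|\le\Omega\|\mathbf r^{(0)}\|+1\le Q$ and
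$$\|\mathbf r^{(T)}-q(\mathbf K)\mathbf r^{(0)}\|\le T\Omega\,m^{-1/5}\le1 .$$
Together with (10), this gives $\|\mathbf r^{(T)}\|\le\|\mathbf r^{(0)}\|+1$. Applying Theorem 4.3(b) to $\mathbf r^{(T)}$ and to $\mathbf r^{(0)}$ gives
$$\|\mathbf V^\top\mathbf r^{(T)}\|\le\epsilon_0\|\mathbf V^\top\mathbf r^{(0)}\|+3n^{-1/3}\|\mathbf r^{(0)}\|+2 .$$
By (2), the last two terms total at most $n^{1/4}$. ∎

### B.3 Proof of Theorem 4.2

**Step 1: the residual polynomial.** Given the inputs, each label is a centered Gaussian of variance $1/(4\log n)$. So $\mathbf y\in[-1,1]^n$ with probability at least $1-1/n$. We also assume (2).

Define $q_0=1$ and $q_{t+1}(\lambda)=q_t(\lambda)-\lambda\sum_{s\le t}\gamma_{t,s}q_s(\lambda)$, and put $q=q_T$. Apply Lemma B.1 with $Q=n(2+2M)^T/\theta$. An induction using $\|\mathbf K\|\le2$ gives, uniformly over the coefficients,
$$\|\mathbf r^{(T)}-q(\mathbf K)\mathbf r^{(0)}\|\le(2+2M)^Tm^{-1/5}. \tag{11}$$

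Since $q(0)=1$ and $\deg q\le T$, we can write $q(\lambda)=\prod_{t=1}^T(1-\tilde\gamma_t\lambda)$ with complex $\tilde\gamma_t$. Let $\mathcal G$ be the multiset of their real parts. For real $\lambda$,
$$|q(\lambda)|\ge\prod_{\gamma\in\mathcal G}|1-\gamma\lambda| . \tag{12}$$

We work on the event of Theorem 4.3(a)–(c). For a prescribed method, $\mathcal G$ is independent of the inputs, so we may also assume (d).

**Step 2: blocks of levels.** For a large constant $C_1\ge10$, let
$$B=\lceil C_1\max\{H,\log k\}\rceil,\qquad L=\lfloor k/B\rfloor\ge2 .$$
For $1\le b\le L$, block $b$ consists of the levels $(b-1)B<j\le bB$.

Put $u_j=1/\nu_j$, so that $u_{j+1}-u_j\asymp j^{\alpha-1}$. Cut the half-line at the points $(u_{bB}+u_{bB+1})/2$. This produces intervals $J_1,\dots,J_L$ with $|J_b|\asymp B^\alpha b^{\alpha-1}$.

The reciprocals of the eigenvalues of level $j$ are within $k^Cn^{-2/5}$ of $u_j$. Hence those of block $b$ lie in $J_b$. If $b\ge2$, reciprocals from two levels $j\ne j'$ of that block are at distance at least
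$$c\,|j-j'|\,|J_b|/B. \tag{13}$$

**Step 3: the initial residual has weight on most eigenvectors.** We have $\mathbf y=\varrho\mathbf V\mathbf c$, where
$$\varrho=\sqrt{n/(4\log n)},\qquad\mathbf c=\big(\sqrt{e_j/N_j}\,\boldsymbol\xi_j\big)_{j\le k}.$$
The variable $\|\mathbf c\|^2$ has mean one and variance at most $2\sum_je_j^2\le C/k$. So $1/2\le\|\mathbf c\|\le2$ with probability at least $1-C/k$. Theorem 4.3(b) then gives $\|\mathbf V^\top\mathbf y\|\asymp\varrho$ and
$$\|\varrho^{-1}\hat{\mathbf V}^\top\mathbf r^{(0)}-\mathbf a\|\le2n^{-1/3},\qquad\mathbf a:=\mathbf O^\top\mathbf c-\varrho^{-1}\hat{\mathbf V}^\top\hat{\mathbf y}^{(0)}. \tag{14}$$

Given the inputs and the initialization, the coordinates of $\mathbf a$ are independent Gaussians. Those of level $j$ have variance $e_j/N_j\ge k^{-C}$.

Call an eigenvalue of level $j$ *strong* if its coordinate of $\mathbf a$ has modulus at least $\frac1{20}\sqrt{e_j/N_j}$. Whatever the mean of that coordinate, this fails with probability at most $0.04$. Call a level *strong* if more than three quarters of its eigenvalues are strong. By Markov's inequality, this fails with probability at most $0.16$, independently across levels.

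By Hoeffding's inequality, every block contains at least $B/2$ strong levels, except with probability $ke^{-B/5}\le1/k$. By (14), the eigenvector $\hat{\mathbf v}$ of a strong eigenvalue of level $j$ satisfies
$$\langle\hat{\mathbf v},\mathbf r^{(0)}\rangle^2\ge c\varrho^2e_j/N_j. \tag{15}$$

The rest of the proof is deterministic.

**Step 4: discarding levels.** There are two cases.

*Case I: $H\ge\log n$.* Call an eigenvalue *hit* if its reciprocal is within $1/n$ of $\mathcal G$. Discard each level in which more than half of the eigenvalues are hit.

In setting 1, no level $j\ge2$ is discarded, by (d) and $N_j\ge2$. In setting 2, part (c) shows that at most $T$ of the top $r_k$ eigenvalues are hit. Levels $j>B$ have $N_j\ge cB^{d-1}$, so at most $CT/B^{d-1}$ of them are discarded. This number is at most $B/4$, because $B\ge C_1T^{1/d}$.

*Case II: $H<\log n$.* Then $H=T$. Call no eigenvalue hit. For each $\gamma\in\mathcal G$, discard one level $j$ that minimizes $|u_j-\gamma|$. At most $T\le B/4$ levels are discarded.

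In both cases, every block $b\ge2$ retains a set $\mathcal A_b$ of at least $B/4$ strong levels. Each level $j\in\mathcal A_b$ has at least $N_j/4$ eigenvalues that are strong and not hit. Let $\lambda_j^*$ minimize $|q|$ among them, and put
$$U_b=\{1/\lambda_j^*:j\in\mathcal A_b\}\subset J_b .$$

**Step 5: checking (6).** Fix $\gamma\in\mathcal G$ and $b\ge2$. By (13), for $i\ge2$ the $i$-th nearest point of $U_b$ to $\gamma$ is at distance at least $ci|J_b|/B$. These points contribute at most
$$\sum_{i=2}^B\log(1+CB/i)\le CB$$
to the sum in (6).

In Case I, the nearest point is at distance at least $1/n$, and $|J_b|\le n$. It contributes at most $\log(1+n^2)\le CB$.

In Case II, the level nearest to $\gamma$ has been discarded. The nearest point of $U_b$ is therefore at distance at least $c|J_b|/B$, and it contributes at most $\log(1+CB)\le CB$.

Since $|U_b|\ge B/4$, condition (6) holds.

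**Step 6: conclusion.** Let $p_b$ be the weights of Lemma B.3. For $j$ in a block $b\ge2$, we have $Be_j\asymp b^{\alpha/2-1}L^{-\alpha/2}$. Hence $e_j\ge c\,p_b/|U_b|$.

We now apply (15), then Jensen's inequality, then (12) together with Lemma B.3 for each $\gamma\in\mathcal G$:
$$\begin{aligned}
\|\hat{\mathbf V}^\top q(\mathbf K)\mathbf r^{(0)}\|^2&\ge c\varrho^2\sum_{b=2}^L\frac{p_b}{|U_b|}\sum_{u\in U_b}q(1/u)^2\\
&\ge c\varrho^2\exp\Big(2\sum_{b=2}^L\frac{p_b}{|U_b|}\sum_{u\in U_b}\log|q(1/u)|\Big)\\
&\ge c\varrho^2\exp(-CTL^{-\alpha/2}).
\end{aligned}$$

If $H\ge\log k$, then $L\asymp k/H$. Otherwise $T=H<\log k$, and $TL^{-\alpha/2}\le C$. In either case,
$$\|\hat{\mathbf V}^\top q(\mathbf K)\mathbf r^{(0)}\|\ge c\exp\big(-CT(H/k)^{\alpha/2}\big)\|\mathbf V^\top\mathbf y\| .$$
For large $m$, the error in (11) is less than half of the right-hand side. Theorem 4.3(b) gives $\|\mathbf V^\top\mathbf r^{(T)}\|\ge\|\hat{\mathbf V}^\top\mathbf r^{(T)}\|-n^{-1/3}\|\mathbf r^{(T)}\|$, and (5) follows. ∎

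### B.4 Proof of Corollary 4.4

Let $\mathcal R(T)=T(H/k)^{\alpha/2}$, which is increasing in $T$. Since $1\le H\le T$, any bound $\mathcal R(T)=O(1)$ implies $H=o(k)$ and $T\le k^\alpha$. So both theorems apply in this range.

With $\theta=1/n$, inequality (2) gives $\|\mathbf r^{(0)}-\mathbf y\|\le1$. By Theorem 4.1, $T$ steps suffice once $\mathcal R(T)$ reaches a large constant.

Conversely, suppose that $T$ steps suffice and $\mathcal R(T)\le1$. With positive probability, both the defining guarantee and (5) hold for the target (4). The additive terms are $o(\|\mathbf V^\top\mathbf y\|)$, so $ce^{-C\mathcal R(T)}\le2\epsilon$. For small $\epsilon$, this bounds $\mathcal R(T)$ below by a positive constant.

The optimal $T$ therefore satisfies $\mathcal R(T)\asymp1$. For $H=\log n$, $H=T$ and $H=T^{1/d}$, the solutions are respectively of order
$$(k/\log n)^{\alpha/2},\qquad k^{\alpha/(\alpha+2)},\qquad k^{d\alpha/(2d+\alpha)}.$$
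The minimum in $H_{\rm pre}$ selects the larger of the first two. The maximum in $H_{\rm ad}$ selects the smaller of that value and the third. ∎

## Appendix C: Proof of Lemmas in Appendix B

### C.1 Proof of Lemma B.1

Let $\vartheta_l=(a_l,\mathbf w_l)$ be $\sqrt m$ times the weights of neuron $l$. Put $\chi(\vartheta,\mathbf x)=a\,\sigma(\mathbf w^\top\mathbf x)$. Then $f_{\mathbf W}=m^{-1/2}\sum_l\chi(\vartheta_l,\cdot)$ and $\|\nabla_\vartheta\chi\|\le\|\vartheta\|$. Iteration (1) becomes
$$\vartheta_l^{(t+1)}-\vartheta_l^{(t)}=\frac1{\theta\sqrt m}\sum_{s\le t}\frac{\gamma_{t,s}}n\sum_{i'=1}^nr^{(s)}_{i'}\,\nabla\chi(\vartheta_l^{(s)},\mathbf x_{i'}). \tag{16}$$

Put $b=m^{1/40}\ge Q$ and $\rho=b^6/\sqrt m$. Gaussian tail bounds and Chebyshev's inequality show that the following hold at initialization with probability at least $1-C/n$.

- Every neuron has $\|\vartheta_l^{(0)}\|\le b$.
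- For each $i$, at most $2\rho m$ neurons have $|\mathbf x_i^\top\mathbf w_l^{(0)}|\le\rho$.
- For all $i,i'$, the average $m^{-1}\sum_l\langle\nabla\chi(\vartheta_l^{(0)},\mathbf x_i),\nabla\chi(\vartheta_l^{(0)},\mathbf x_{i'})\rangle$ is within $\rho$ of $\kappa(\mathbf x_i,\mathbf x_{i'})$.

While a neuron has norm at most $2b$, each step (16) moves it by at most $2b^4/\sqrt m$. By induction, all neurons stay within $\rho$ of their initial values up to time $t+1$.

Consider any points $\vartheta_l'$ within $\rho$ of $\vartheta_l^{(0)}$. For each input, at most $2\rho m$ activations differ from the initial ones. Hence
$$\frac1m\sum_l\|\nabla\chi(\vartheta_l',\mathbf x_i)-\nabla\chi(\vartheta_l^{(0)},\mathbf x_i)\|\le\rho+6b\rho .$$

Integrate the gradient of $\theta f_{\mathbf W}(\mathbf x_i)$ along the segment from $\mathbf W^{(t)}$ to $\mathbf W^{(t+1)}$, and substitute (16). By the last display and the third item above,
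$$\hat y_i^{(t+1)}-\hat y_i^{(t)}=\sum_{s\le t}\frac{\gamma_{t,s}}n\sum_{i'=1}^nr_{i'}^{(s)}\big(\kappa(\mathbf x_i,\mathbf x_{i'})+O(b^2\rho)\big).$$
The error vector has norm at most $C\sqrt n\,Q^2b^2\rho\le b^{11}/\sqrt m\le m^{-1/5}$. ∎

### C.2 Proof of Lemma B.2

Let $T_0=2^\ell$ and $x(\lambda)=(\bar\lambda+\underline\lambda-2\lambda)/(\bar\lambda-\underline\lambda)$. Let $\mathsf T_l$ be the Chebyshev polynomial of degree $2^l$. For $0<\varphi<\pi$, put
$$p_{l,\varphi}(\lambda)=\frac{\mathsf T_l(x(\lambda))-\cos\varphi}{\mathsf T_l(x(0))-\cos\varphi}.$$
Take $p=p_{\ell,\pi/2}$, and let the step sizes be the reciprocals of its roots.

The first property is the standard Chebyshev bound. The $i$-th smallest root is at least $\bar\lambda\sin^2\frac{(2i-1)\pi}{4T_0}$, and these squared sines have product $2\cdot4^{-T_0}$. This gives the second property.

The identity $\mathsf T_l=2\mathsf T_{l-1}^2-1$ gives
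$$p_{l,\varphi}=p_{l-1,\varphi/2}\;p_{l-1,\pi-\varphi/2}.$$
Regard the two factors as the left and right children in a binary tree. Order the steps as the leaves, from left to right.

On $[0,\bar\lambda]$ we have $-1\le\mathsf T_l(x(\lambda))\le\mathsf T_l(x(0))$, so $|p_{l,\varphi}|\le\max\{1,\cot^2(\varphi/2)\}$. The root and all right children have $\varphi\ge\pi/2$ and are bounded by one. A node reached from one of these by $i\ge1$ left moves has $\varphi\ge\pi2^{-i-1}$ and is bounded by $8^i$.

A window is either a single node, bounded by $8^\ell$, or a suffix of a left child followed by a prefix of its sibling. The suffix is either the whole left child or a product of right children, so it is bounded by $8^\ell$.

The prefix is either the whole right child or a product of left children of increasing depth. In the latter case, the first factor is reached from that right child by left moves. Each later factor is reached by left moves from the sibling of the previous factor. There are at most $\ell$ left moves in total, so the prefix is also bounded by $8^\ell$.

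Every window is therefore bounded by $64^\ell=T_0^6$. ∎

### C.3 Proof of Lemma B.3

We construct a measure whose logarithmic potential is positive by a margin. We then show that the margin pays for moving the measure onto the sets $U_b$.

**The weights.** Rescale so that the intervals fill $[0,1]$. Then $|J_b|\asymp b^{\alpha-1}L^{-\alpha}$, and $u\asymp(b/L)^\alpha$ for $u\in J_b$ with $b\ge2$.

Put $s=\frac{\alpha-1}{2\alpha}\in(0,\frac12)$. Let $\mathsf m$ be the measure on $(0,1]$ with $\mathsf m((0,R])=R+L^{-1/2}R^s$. Let $\omega$ be the mixture, with respect to $\mathsf m$, of the arcsine laws on $[0,R]$. Because $s<1/2$, its density satisfies
$$\omega'(u)=\int_u^1\frac{1+sL^{-1/2}R^{s-1}}{\pi\sqrt{u(R-u)}}\,dR\le C\big(u^{-1/2}+L^{-1/2}u^{s-1}\big). \tag{17}$$
It follows that $\omega(J_b)\le Cb^{\alpha/2-1}L^{-\alpha/2}$ for every $b$.

Also, $\omega'(u)\ge\frac2\pi\sqrt{(1-u)/u}$ and $|J_1|\le1-c$. So $Z:=\sum_{b\ge2}\omega(J_b)\ge c$. We set $p_b=\omega(J_b)/Z$.

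**The margin.** Let $F(u)=\log|1-\gamma/u|$. If $\gamma\le0$ or $\gamma\ge2$, then $F\ge0$ on $(0,1]$ and there is nothing to prove.

Otherwise, let $a$ be the index with $\gamma\in J_a$, taking $a=L$ if $\gamma>1$. Then
$$c\big((a-1)/L\big)^\alpha\le\gamma\le C(a/L)^\alpha .$$
The integral of $F$ against the arcsine law on $[0,R]$ equals $0$ if $\gamma\le R$, and equals $\operatorname{arccosh}(2\gamma/R-1)$ otherwise. It is always nonnegative, and it is at least one when $R\le\gamma/2$. Therefore
$$\int F\,d\omega\ge\mathsf m((0,\gamma/2])\ge cL^{-\alpha/2}(a-1)^{(\alpha-1)/2}. \tag{18}$$

**Removing the first interval.** On $J_1$ we have $F(u)\le\log(1+\gamma/|J_1|)+\log(|J_1|/u)$. By (17),
$$\int_{J_1}F\,d\omega\le CL^{-\alpha/2}\log(2a). \tag{19}$$

**Moving the remaining mass.** For $b\ge2$, put
$$\delta_b=\sup_{J_b}F-\frac1{|U_b|}\sum_{u\in U_b}F(u).$$
For $u,u'\in J_b$, we have $F(u')-F(u)\le\log(1+|J_b|/|u-\gamma|)+C$. So (6) gives $\delta_b\le C$. We use this bound when $|b-a|\le1$.

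When $|b-a|\ge2$, the intervals between $J_a$ and $J_b$ give
$$\operatorname{dist}(\gamma,J_b)\ge c\,|a-b|\max\{a,b\}^{\alpha-1}L^{-\alpha}.$$
Since $|F'(u)|=\gamma/(u|u-\gamma|)$, we obtain
$$\omega(J_b)\,\delta_b\le CL^{-\alpha/2}\,\frac{b^{\alpha/2-2}\,a^\alpha}{|a-b|\max\{a,b\}^{\alpha-1}}.$$
Using $\alpha\ge2$, the fraction is at most a constant times

- $a^{\alpha/2-1}/b$ for $b\le a/2$;
- $a^{\alpha/2-1}/|a-b|$ for $a/2<b<2a$;
- $a^\alpha b^{-\alpha/2-2}$ for $b\ge2a$.

Summing over all $b\ge2$ gives
$$\sum_{b\ge2}\omega(J_b)\,\delta_b\le CL^{-\alpha/2}a^{\alpha/2-1}\log(2a). \tag{20}$$

Combining (18), (19) and (20),
$$\sum_{b\ge2}\frac{\omega(J_b)}{|U_b|}\sum_{u\in U_b}F(u)\ge L^{-\alpha/2}\Big[c(a-1)^{(\alpha-1)/2}-Ca^{\alpha/2-1}\log(2a)\Big].$$
The first exponent in the bracket exceeds the second by $1/2$. The bracket is therefore bounded below uniformly in $a\ge1$. Dividing by $Z\ge c$ proves the lemma. ∎
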